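# How Far Can Correlations Improve Naive Bayes? Bounds for a System of Classifiers under Uniformly Random Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kupervasser showed that Naive Bayes has the least mean square error when only one-variable distributions are known and all correlation models are equally probable. We determine how much a classifier gains if it may also measure the correlations. We keep his model: two classes, $K$ variables, and independent uniformly random copulas on a grid of $N^K\ge16$ cells. We prove that $q$ adaptively chosen samples or exact expectations per class reduce the error by at most $6(q+KN)/N^K$, and that this order is attained. Suppose next that $N$ is fixed, $K\to\infty$, and the Brier score of Naive Bayes stays away from zero. Then the value of knowing all $k$-variable marginals has a sharp threshold at $k=(1-1/N)K$, with a window of width $\sqrt K$. For $2\le k\le(1-1/N)K-2\sqrt{K\log K}$ we find the gain with its exact leading constant, together with an explicit rule that attains it.

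## I. Introduction

The Naive Bayes classifier ignores all dependence between the measured variables, yet models that include this dependence often do little better. Domingos and Pazzani [2], Zhang [3] and Kuncheva [4] gave conditions under which dependence leaves its decisions optimal.

Kupervasser [1] proposed an average-case explanation. He put the uniform distribution on all correlation models and proved that Naive Bayes is then the best way to combine one-variable classifiers. This theorem compares Naive Bayes only with rules that know nothing about the correlations. The observation that motivates it concerns rules that do know something, such as a tree-augmented classifier or a Bayesian network of bounded degree [5].

We therefore consider the following problem. The correlation model is uniformly random, as in [1], but we may measure it. For example, we may be given the exact distribution of every group of $k$ variables, and hence a whole system of $k$-variable classifiers. How much smaller can the error become?

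The answer is governed by the ratio $\gamma$ of the number of known quantities to the number of grid cells. No procedure based on samples and exact expectations gains more than $6\gamma$. For systems of marginals we prove bounds in both directions, and we find the leading constant when $\gamma$ is sufficiently small. With 100 variables and two cells per variable, for instance, all marginals of order 30 together reduce the Brier score of Naive Bayes by less than 0.03%.

The closest earlier results are of three kinds.

- Hughes [6] studied learning from samples under a uniform prior on unconstrained tables.
- Lower bounds for statistical queries [7] rely on inexact answers, whereas our answers are exact. For exact adaptive linear information there is a classical theory under Gaussian priors [8]. In our problem the conditional mean is nonlinear, since it is the centroid of a polytope.
- Random points of such polytopes are compared with independent exponential variables in [9–12], and Landy [13] studied the centroid as an estimator. Our first two theorems need no such approximation, and they allow any number of constraints.

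The main tool is the decomposition of a polytope into pyramids with apex at its centroid. Lemma 1 is classical cone-volume geometry; see Henk and Linke [14]. The new step is to apply it to the posterior and average over the observations. The explicit rule in Theorem 3 is a linearized form of Bahadur's expansion [15].

Section II states the problem and the results. Section III lists the cited facts, and Section IV gives the form of the optimal classifier. Section V proves the general bound, Section VI the threshold, and Section VII the exact constant. Section VIII treats more than two classes, and Section IX concludes.

## II. Statement of the problem

Let $A\in\{0,1\}$ be the class, with $P(A=1)=\theta\in(0,1)$. The variable $X_i$, $1\le i\le K$, has a known density $h_i$ given $A=1$ and a known density $\bar h_i$ given $A=0$. The corresponding distribution functions are $H_i$ and $\bar H_i$.

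Let $K,N\ge2$, $\Omega=(\mathbb Z/N\mathbb Z)^K$ and $n=N^K$. We assume $n\ge16$ throughout. A *correlation model* is a table $J\in[0,\infty)^\Omega$ whose average over each slice $\{u:u_i=j\}$ equals 1. These tables form a polytope $\mathcal C$ of codimension
$$m_1=1+K(N-1).$$
Put $\gamma_1=m_1/n$. The assumption $n\ge16$ gives $\gamma_1<1/2$.

Let $u(x)=(\lfloor NH_i(x_i)\rfloor)_i$ and $\bar u(x)=(\lfloor N\bar H_i(x_i)\rfloor)_i$. The two class-conditional densities are
$$J_{u(x)}\prod_i h_i(x_i),\qquad \bar J_{\bar u(x)}\prod_i\bar h_i(x_i),$$
where $J$ and $\bar J$ are independent and uniform on $\mathcal C$. This is the prior of [1], written for $K$ variables. Our inequalities hold for every choice of $h_i,\bar h_i$, so they may also be averaged over these densities.

Define
$$\nu=\theta\prod_ih_i+(1-\theta)\prod_i\bar h_i,\qquad p=\frac{\theta\prod_ih_i}{\nu},$$
$$B=\int p(1-p)\,\nu\,dx,\qquad \Delta=\int p^2(1-p)^2\,\nu\,dx.$$
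Here $p(x)$ is the Naive Bayes probability, and $B=E(p(X)-A)^2$ is its mean Brier score. We have $B^2\le\Delta\le B/4$.

As in [1], the mean distance of a rule $\Gamma$ from the true probability is
$$DIS(\Gamma)=E\big[\Gamma(X)-P(A=1\mid X,J,\bar J)\big]^2.$$
The expectation includes the tables, the data used by the rule, and a fresh point $X$. We write $DIS_{NB}=DIS(p)$.

A *request* about class $\ell$ returns one of two things: an independent sample from that class, or the exact value of $E[\varphi(X)\mid A=\ell,J,\bar J]$ for a chosen bounded function $\varphi$. Requests may be randomized and may depend on all earlier answers.

**Theorem 1.** *Every rule $\Gamma$ built from at most $q$ requests per class satisfies*
$$DIS(\Gamma)\ge DIS_{NB}-6\,\frac{m_1+q}{n}.$$

A *system* is a family $\mathcal F$ of subsets of $\{1,\dots,K\}$ that contains all singletons and is closed under taking subsets. Let $DIS_{\mathcal F}$ be the least distance of a rule that knows both class-conditional laws of $(X_i)_{i\in S}$ for every $S\in\mathcal F$. Put
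$$m=\sum_{S\in\mathcal F}(N-1)^{|S|},\qquad \gamma=m/n.$$
For the system of all sets of size at most $k$ we write $DIS_k$. In that case
$$\gamma=P\big(\mathrm{Bin}(K,1-1/N)\le k\big).\tag{1}$$
Below, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 2.** *For every system,*
$$c\,\frac{(\gamma-\gamma_1)^2}{\gamma}\,\Delta\le DIS_{NB}-DIS_{\mathcal F}\le6\gamma B,\tag{2}$$
$$\frac{(1-\gamma)^4}{24}\,\Delta\le DIS_{\mathcal F}\le C\sqrt{1-\gamma+\gamma_1}.\tag{3}$$

**Corollary.** *Fix $N$, let $K\to\infty$, and suppose that $B$ stays bounded away from zero. Put $\tau=(k-(1-1/N)K)/\sqrt K$. Then $DIS_k/DIS_{NB}\to1$ if and only if $\tau\to-\infty$, and $DIS_k/DIS_{NB}\to0$ if and only if $\tau\to+\infty$.*

If instead $K$ is fixed and $N\to\infty$, as in [1], then $\gamma\le K/N$ for every $k<K$. By (2), even the marginals of order $K-1$ give no gain in the limit.

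Let $\Pi$ be the orthogonal projection of $\mathbb R^\Omega$ onto the span of the functions that depend only on $(u_i)_{i\in S}$ for some $S\in\mathcal F$. Knowing the marginals of the system is equivalent to knowing $\Pi J$ and $\Pi\bar J$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every system with $\gamma\,m_1\log n\le c_0$,*
$$\big|DIS_{NB}-DIS_{\mathcal F}-2(\gamma-\gamma_1)\Delta\big|\le C\gamma^{3/2}B.$$
*Under the same condition, the rule*
$$\Gamma_{lin}=p+p(1-p)\big[(\Pi J)_{u(x)}-(\Pi\bar J)_{\bar u(x)}\big]$$
*satisfies $DIS(\Gamma_{lin})\le DIS_{\mathcal F}+C\gamma^2B$.*

Truncating $\Gamma_{lin}$ to $[0,1]$ can only improve it. By (1) and Hoeffding's inequality, the condition of Theorem 3 holds for fixed $N$, large $K$ and $k\le(1-1/N)K-2\sqrt{K\log K}$.

It also holds for $k=2$ whenever $K\ge4$ and $n$ is large. Thus, if $K\ge4$, $n\to\infty$ and $B$ stays away from zero, the value of all pairwise correlations is
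$$DIS_{NB}-DIS_2=(1+o(1))\,\frac{K(K-1)(N-1)^2}{N^K}\,\Delta.$$
When $p\equiv1/2$ this is $(1+o(1))\gamma/8$. A system can be measured with $q=m-m_1$ requests per class, so the order in Theorem 1 cannot be improved.

## III. Notation and preliminaries

We write $\|\xi\|_r=(E|\xi|^r)^{1/r}$, and $e_u$ for the coordinate vectors. We use four known facts.

**(F1)** Linear images of the uniform law on a convex body are log-concave. A log-concave real variable has a log-concave survival function. If it is nonnegative with mean 1, then $E\xi^r\le r!$ for integers $r\ge1$. If it is centered, then $\|\xi\|_r\le C_r\|\xi\|_2$. See [16].

**(F2)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|y|}$ at the point $y$ [17].

**(F3)** Suppose that a polytope is the intersection of $[0,\infty)^n$ with an affine subspace of codimension $m<n$, and that $\sum_u\log y_u$ is maximized on it at the all-ones vector. Then its $(n-m)$-dimensional volume is at least $e^{n-Cm}$ [18, Theorem 2.2].

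**(F4)** Consider independent positive semidefinite $m\times m$ matrices of norm at most $\gamma$, whose expected sum is at least $\mu I$. The probability that their sum has an eigenvalue below $\mu/2$ is at most $me^{-\mu/(8\gamma)}$ [19].

Let $\Pi_1$ be the projection for the system of singletons, so that $\Pi_1J=\mathbf 1$ on $\mathcal C$. Call an orthogonal projection *admissible* if it commutes with the translations of $\Omega$ and its range contains that of $\Pi_1$. An admissible projection of rank $m$ has $|\Pi e_u|^2=m/n$ for all $u$.

The projection of a system is admissible. Its complexified range is spanned by the characters whose supports lie in $\mathcal F$, so its rank is the number $m$ defined above.

## IV. Generic form of the optimal classifier

Given the data, let $a_u$ and $b_u$ be the conditional means of $J_u$ and $\bar J_u$. At a point $x$ we abbreviate
$$a=a_{u(x)},\qquad b=b_{\bar u(x)},\qquad z=pa+(1-p)b.$$
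Conditionally on the data, $X$ has density $\nu z$, and the probability of $A=1$ given $X=x$ is
$$\Gamma_{opt}=\frac{pa}{z}=p+p(1-p)\frac{a-b}{z}.$$
By the orthogonality property of conditional expectation, every rule that uses these data satisfies
$$DIS(\Gamma)-DIS(\Gamma_{opt})=\int E\big[z(\Gamma-\Gamma_{opt})^2\big]\,\nu\,dx.\tag{4}$$
The largest possible gain over Naive Bayes is therefore
$$G=\int p^2(1-p)^2\,E\frac{(a-b)^2}{z}\;\nu\,dx.\tag{5}$$
The Cauchy–Schwarz inequality gives $p(1-p)(\sqrt a+\sqrt b)^2\le z$. Hence
$$p(1-p)\frac{(a-b)^2}{z}\le(\sqrt a-\sqrt b)^2.\tag{6}$$

## V. Restrictions on the conditional means

### Lemma 1

*Let $F$ be a bounded intersection of $[0,\infty)^n$ with an affine subspace of codimension $m$, and suppose that $F$ contains a strictly positive point. For $\xi$ uniform on $F$ put*
$$a_u=E\xi_u,\qquad \lambda_u=\lim_{t\downarrow0}\frac{P(\xi_u\le t)}{t},\qquad \kappa_u=1-\lambda_ua_u.$$
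*Then*
$$0\le\kappa_u\le1,\qquad \sum_u\kappa_u\le m,\qquad E|\xi_u-a_u|\ge\tfrac12\lambda_ua_u^2.$$
*If no two coordinates are proportional on $F$, then $\sum_u\kappa_u=m$, and the vector $\lambda$ is orthogonal to the direction space of $F$.*

We call $\kappa_u$ the *defect* of the coordinate. An exponential variable would have defect zero.

**Proof.** The survival function of $\xi_u$ is log-concave. At zero it has value 1 and right derivative $-\lambda_u$. Hence $P(\xi_u>t)\le e^{-\lambda_ut}$, and integration gives $\lambda_ua_u\le1$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
$$E|\xi_u-a_u|=2\int_0^{a_u}P(\xi_u\le t)\,dt\ge\tfrac12\lambda_ua_u^2.$$

If $m=n$, all $\lambda_u$ vanish and the remaining claims are clear. Otherwise let $Q$ be the projection onto the direction space of $F$. A constant coordinate has $\lambda_u=0$. For any other coordinate,
$$\lambda_u=\frac{\mathrm{vol}_{n-m-1}(F\cap\{y_u=0\})}{|Qe_u|\,\mathrm{vol}_{n-m}F}.$$
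Within the affine hull of $F$, the centroid lies at distance $a_u/|Qe_u|$ from $\{y_u=0\}$. The pyramid over this face with apex at the centroid therefore occupies the fraction $\lambda_ua_u/(n-m)$ of $F$.

Every facet is such a face, and the pyramids over the facets fill $F$. Thus $\sum_u\lambda_ua_u\ge n-m$.

If no two coordinates are proportional, each facet occurs once, so equality holds. In that case the vanishing of the sum of the area-weighted facet normals reads $\sum_u\lambda_uQe_u=0$. ∎

No two coordinates are proportional on $\mathcal C$. Indeed, they would be equal because $\mathbf 1\in\mathcal C$, and then $\sqrt2=|\Pi_1(e_u-e_v)|\le2\sqrt{\gamma_1}<\sqrt2$. By translation symmetry, Lemma 1 gives for the prior
$$EJ_u=1,\qquad \lim_{t\downarrow0}\frac{P(J_u\le t)}{t}=1-\gamma_1,\qquad \mathrm{Var}\,J_u\ge\frac1{16}.\tag{7}$$

From now on, $a_u,\lambda_u,\kappa_u$ refer to the conditional law of $J$ given the data. If cell $u$ contains a sample from class 1, we set $\lambda_u=0$ and $\kappa_u=1$.

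### Lemma 2

*After at most $q$ requests per class, almost surely $0\le\kappa_u\le1$ and $\sum_u\kappa_u\le m_1+q$. Moreover, for each cell,*
$$E(\sqrt{a_u}-1)^2\le3E\kappa_u,\qquad E(\sqrt{\lambda_u}-1)^2\le6E\kappa_u.$$

**Proof.** An exact expectation reveals a linear function of $J$, so it restricts the current posterior density to an affine section. A sample in cell $u$ multiplies this density by $J_u$. Requests about the other class do not change it.

By induction, the posterior density is proportional to $\prod_uJ_u^{r_u}$ on a section of $\mathcal C$, where $r_u$ counts the samples in cell $u$. The codimension of the section is at most $m_1+q-\sum_ur_u$. It contains the true table, which is almost surely strictly positive.

Replace each $J_u$ by a sum of $r_u+1$ nonnegative coordinates. The resulting polytope has the same codimension, and its uniform law projects to the posterior. By Lemma 1, the defects of the unsampled cells lie in $[0,1]$ and have sum at most $m_1+q-\sum_ur_u$. The sampled cells add at most $\sum_ur_u$. This proves the first claim.

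We now omit the index $u$. We have $Ea=1$, and Fatou's lemma with (7) gives $E\lambda\le1$. The relation $\lambda a=1-\kappa$ gives the identity
$$\lambda(a-1)^2+\kappa a=\lambda+a-2+2\kappa.\tag{8}$$
The left side therefore has mean at most $2E\kappa$. The first inequality follows from
$$(\sqrt a-1)^2=(\lambda a+\kappa)(\sqrt a-1)^2\le\lambda(a-1)^2+\kappa a+\kappa.$$
For the second, write $\sqrt\lambda-1=\sqrt\lambda(1-\sqrt a)+(\sqrt{1-\kappa}-1)$. Its square is at most $2\lambda(a-1)^2+2\kappa$. ∎

### Proof of Theorem 1

By (5) and (6),
$$G\le2\int E(\sqrt a-1)^2\,p\,\nu\,dx+2\int E(\sqrt b-1)^2\,(1-p)\,\nu\,dx.$$
The density $p\nu$ gives mass $\theta/n$ to each set $\{u(x)=u\}$. Likewise $(1-p)\nu$ gives mass $(1-\theta)/n$ to each set $\{\bar u(x)=u\}$. Lemma 2, applied to both classes, gives $G\le6(m_1+q)/n$. ∎

## VI. Mean distance for a system of classifiers

Let the data be $\Pi J$ and $\Pi\bar J$, where $\Pi$ is any admissible projection of rank $m=\gamma n$. Put
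$$\varepsilon=(\Pi J)_u-1,\qquad \sigma^2=E\varepsilon^2.$$
By translation symmetry, the joint law of $(J_u,a,\lambda,\kappa,\varepsilon)$ does not depend on $u$. The corresponding quantities for the other class form an independent copy, which we denote by $(\bar J_{\bar u},b,\bar\lambda,\bar\kappa,\bar\varepsilon)$.

We have $E\varepsilon=0$. By (F1) and Jensen's inequality, $Ea^r\le r!$. Lemma 2 gives
$$E\kappa\le\gamma,\qquad E(\sqrt a-1)^2\le3\gamma,\qquad E(\sqrt\lambda-1)^2\le6\gamma.\tag{9}$$
Finally, $|\Pi J-\mathbf 1|^2=\langle J-\mathbf 1,\Pi J-\mathbf 1\rangle$, so
$$\sigma^2=E[(a-1)\varepsilon].\tag{10}$$

### Lemma 3

*If $\gamma<1$, the vector $(\lambda_u)$ almost surely lies in the range of $\Pi$, and*
$$E[(\lambda-1)\varepsilon]=-(\gamma-\gamma_1).\tag{11}$$

**Proof.** Let $Q=I-\Pi$. All vectors $Qe_u$ are nonzero. A relation $J_u=sJ_v$ on the posterior polytope forces $Qe_u=sQe_v$, which determines $s$ independently of the data. For this $s$ the relation has probability zero, because it does not hold identically on $\mathcal C$. The equality case of Lemma 1 therefore applies. It gives $Q(\lambda_u)_u=0$ and $E[\lambda a]=1-\gamma$.

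Since $\Pi(a_u)_u=\Pi J$, we have $\sum_u\lambda_u(\Pi J)_u=\sum_u\lambda_ua_u$. Thus $E[\lambda(1+\varepsilon)]=1-\gamma$.

Since $Qe_u\ne0$, the pair $(J_u,\Pi J)$ has a joint density $f(t,y)$, proportional to the volume of the corresponding section of $\mathcal C$. Then $\lambda=f(0,\Pi J)/\int f(t,\Pi J)\,dt$. By Fubini's theorem and (7),
$$E\lambda=\int f(0,y)\,dy=1-\gamma_1.$$
Subtracting, and using $E\varepsilon=0$, gives (11). ∎

### Lemma 4

*For every admissible projection and every $r\ge1$,*
$$E[(1+\lambda)|\varepsilon|^r]\le C_r\sigma^r,\qquad c\,\frac{(\gamma-\gamma_1)^2}{\gamma}\le\sigma^2\le C\gamma.$$

**Proof.** The bound on $E|\varepsilon|^r$ is (F1). Write $\varepsilon=\beta(J_u-1)+\eta$, with $\eta$ uncorrelated with $J_u$. By (7), $|\beta|\le4\sigma$, and also $\|\eta\|_2\le\sigma$.

Unless $\eta=0$, fact (F2) applies to the standardized pair $(J_u,\eta)$. In either case, for $t\le1$,
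$$E\big[|\varepsilon|^r;\ J_u\le t\big]\le C_r\,t\,\sigma^r.$$
Divide by $t$ and condition on $\Pi J$. Fatou's lemma then gives $E[\lambda|\varepsilon|^r]\le C_r\sigma^r$.

By (9) and (10),
$$\sigma^2\le\|\sqrt a-1\|_2\,\|(\sqrt a+1)\varepsilon\|_2\le C\sqrt\gamma\,\sigma.$$
If $\gamma<1$, then by (9) and (11),
$$\gamma-\gamma_1\le\|\sqrt\lambda-1\|_2\,\|(\sqrt\lambda+1)\varepsilon\|_2\le C\sqrt\gamma\,\sigma.$$
If $\gamma=1$, the lower bound on $\sigma^2$ follows from (7). ∎

### Proof of Theorem 2

*Upper bound in (2).* By independence and (9),
$$E(\sqrt a-\sqrt b)^2=2-2(E\sqrt a)^2\le4(1-E\sqrt a)=2E(\sqrt a-1)^2\le6\gamma.$$
Now use (5) and (6).

*Lower bound in (2).* By (10) and independence, $\sigma^2=E[(a-b)\varepsilon]$. Therefore
$$\sigma^4\le E\frac{(a-b)^2}{z}\cdot E[z\varepsilon^2]\le C\sigma^2\,E\frac{(a-b)^2}{z}.$$
Now use (5) and Lemma 4.

*Upper bound in (3).* The Brier score of $\Gamma_{opt}$ is $\int E\,g(pa,(1-p)b)\,\nu\,dx$, where $g(s,t)=st/(s+t)$. The Brier score of the true probability is the same expression with $J_u,\bar J_{\bar u}$ in place of $a,b$. Their difference is $DIS_{\mathcal F}$. Since $g$ is 1-Lipschitz in each argument,
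$$DIS_{\mathcal F}\le\|J_u-a\|_2\le\|J_u-(\Pi J)_u\|_2.$$
We have $J-\Pi J=\Pi'J-\mathbf 1$, where $\Pi'=I-\Pi+\Pi_1$ is admissible and has rank $(1-\gamma+\gamma_1)n$. Apply Lemma 4 to $\Pi'$.

*Lower bound in (3).* Put $z_*=pJ_u+(1-p)\bar J_{\bar u}$. By definition,
$$DIS_{\mathcal F}=\int p^2(1-p)^2\,E\frac{(J_ub-\bar J_{\bar u}a)^2}{z_*z^2}\;\nu\,dx.$$
Since $E[z_*z^2]=Ez^3\le6$, the Cauchy–Schwarz inequality bounds the expectation below by $(E|J_ub-\bar J_{\bar u}a|)^2/6$. Averaging over the second table and then using Lemma 1,
$$E|J_ub-\bar J_{\bar u}a|\ge E|J_u-a|\ge\tfrac12E[\lambda a^2]\ge\tfrac12(1-\gamma)^2.$$
The last step uses $(1-\gamma)^2\le(E[\lambda a])^2\le E\lambda\cdot E[\lambda a^2]$ and $E\lambda\le1$. ∎

### Proof of the Corollary

We have $\gamma_1\to0$ and $\Delta\ge B^2$. Applying (3) to the system of singletons shows that $DIS_{NB}$ stays away from zero. By (2), the ratio tends to 1 exactly when $\gamma\to0$. By (3), it tends to 0 exactly when $\gamma\to1$. The central limit theorem applied to (1) finishes the proof. ∎

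## VII. Optimization below the threshold

Assume now that $\gamma m_1\log n\le c_0$, with $c_0$ small. The mean defect is $\gamma$. To find the exact constant, we must exclude the possibility that it is concentrated on a few cells.

### Lemma 5

*Under this assumption, $\|\kappa\|_4\le C\gamma$.*

**Proof.** By symmetry take $u=0$. We use the familiar device of splitting off a smooth component of a density. It lets us move $J_0$, with the data fixed, by slightly changing many other cells.

*Step 1: comparison with independent variables.* Let $T$ be the set of the $m_1$ cells with at most one nonzero coordinate. Let $M$ be the $m_1\times n$ matrix whose rows are $\mathbf 1$ and the indicators of the slices $\{u_i=j\}$, $j\ne0$. Its columns indexed by $T$ form a triangular matrix with unit diagonal.

Forgetting the coordinates in $T$ is therefore injective on $\mathcal C$, and it multiplies volume by $\det(MM^{\mathsf T})^{-1/2}$. By Hadamard's inequality this factor is at least $n^{-m_1/2}$. Fact (F3) applies to $\mathcal C$ by the arithmetic–geometric mean inequality. Hence $(J_v)_{v\notin T}$ has density at most $e^{-n+Cm_1\log n}$.

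On the same set, the density of independent standard exponential variables is at least $e^{-n}$. The ratio of the two densities is thus at most $e^{Cm_1\log n}$.

*Step 2: a random set of cells.* Let $\pi(t)=t^{16}e^{-t}/16!\le1$. Given $J$, put each $v\notin T$ into a set $W$ independently with probability $\pi(J_v)$. On the range of $\Pi$ define
$$\Sigma_W=\sum_{v\in W}(\Pi e_v)(\Pi e_v)^{\mathsf T}.$$
Let $\rho=2^{-17}$, and call $W$ *good* if $\Sigma_W\succeq(\rho/4)I$.

If the entries were independent exponentials, the cells would be selected independently with probability $\rho$. The expectation of $\Sigma_W$ would then be at least $\rho(1-m_1\gamma)I\succeq(\rho/2)I$. By (F4) and Step 1, for small $c_0$,
$$P(W\text{ is not good})\le e^{Cm_1\log n-\rho/(16\gamma)}\le C\gamma^4.\tag{12}$$

*Step 3: restriction to a line.* Whenever $\Sigma_W\succeq(\rho/8)I$, define $w_v(W)=\langle\Pi e_v,\Sigma_W^{-1}\Pi e_0\rangle$ for all $v\in\Omega$. Then
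$$\sum_{v\in\Omega}w_v(W)^2=|\Sigma_W^{-1}\Pi e_0|^2\le C\gamma.\tag{13}$$
For good $W$, the vector $\zeta=e_0-\sum_{v\in W}w_ve_v$ satisfies $\Pi\zeta=0$.

Condition on $W$ and on the line $J+\mathbb R\zeta$. This determines $\Pi J$. Parametrize the line by $t=J_0$. The conditional density of $t$ is proportional to $\prod_{v\in W}\pi(J_v(t))$ on a bounded interval, and it vanishes at every endpoint other than $t=0$. Writing it as $e^{-U(t)}$, we have
$$U''(t)=16\sum_{v\in W}\frac{w_v^2}{J_v(t)^2},$$
which is nonnegative and convex in $t$.

Let $a',\lambda',\kappa'$ be the mean, the density at zero and the defect of this conditional law. Let $E'$ denote its expectation. Integration by parts gives $E'U'(t)=\lambda'$ and $E'[tU'(t)]=1$. If $\tilde t$ is a conditionally independent copy of $t$, then
$$0\le\kappa'=\tfrac12E'\big[(t-\tilde t)(U'(t)-U'(\tilde t))\big]\le\tfrac12E'\big[(t-\tilde t)^2U''(t)\big].\tag{14}$$
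In the last step we bounded the average of $U''$ between $t$ and $\tilde t$ by the mean of its endpoint values.

When $W$ is not good, put $a'=\lambda'=0$ and $\kappa'=1$. Then $a\ge E[a'\mid\Pi J]$, and Fatou's lemma gives $\lambda\ge E[\lambda'\mid\Pi J]$. By Cauchy–Schwarz,
$$\sqrt{1-\kappa}\ge E\big[\sqrt{1-\kappa'}\mid\Pi J\big]\ge1-E[\kappa'\mid\Pi J].$$
Consequently
$$\kappa\le2E[\kappa'\mid\Pi J].\tag{15}$$

*Step 4: the size of $U''$.* By Jensen's inequality and (13),
$$E\big[U''(J_0)^8;\ W\text{ good}\big]\le C\gamma^7\sum_{v\notin T}E\big[w_v(W)^2J_v^{-16};\ v\in W,\ W\text{ good}\big].$$
Given $J$, the event $v\in W$ is independent of $W\setminus\{v\}$ and has probability $\pi(J_v)\le J_v^{16}$. The sum is therefore at most
$$\sum_{v\notin T}E\big[w_v(W\cup\{v\})^2;\ W\cup\{v\}\text{ good}\big].$$
If $W\cup\{v\}$ is good, then $\Sigma_W\succeq(\rho/4-\gamma)I\succeq(\rho/8)I$. For $v\notin W$, the Sherman–Morrison formula gives
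$$w_v(W\cup\{v\})=\frac{w_v(W)}{1+\langle\Pi e_v,\Sigma_W^{-1}\Pi e_v\rangle}.$$
Thus $|w_v(W\cup\{v\})|\le|w_v(W)|$ in all cases, and (13) bounds the sum by $C\gamma$.

It follows that $\|U''(J_0)\,1_{\{W\text{ good}\}}\|_8\le C\gamma$. On the good event, $t$ and $\tilde t$ both have the law of $J_0$, whose moments are bounded by (F1). Hölder's inequality, (14) and (12) give $\|\kappa'\|_4\le C\gamma$. Now apply (15). ∎

### Lemma 6

*Put $d=a-1-\varepsilon$. Under the same assumption,*
$$E[\lambda d^2]\le C\gamma^2,\qquad \sigma^2=\gamma-\gamma_1+O(\gamma^{3/2}).$$

**Proof.** For fixed integers $i,j\ge0$,
$$E\big[(1+\lambda)a^i|\varepsilon|^j;\ |\varepsilon|>1/4\big]=O(\gamma^2).\tag{16}$$
To see this, insert the factor $(4\varepsilon)^4\ge1$, and use Lemma 4, the bound $\lambda a\le1$ and the moment bounds for $a$.

The vector $(d_u)$ lies in the kernel of $\Pi$. By Lemma 3, the vector $(1-\varepsilon_u-\lambda_u)$ lies in its range. Hence $E[d(1-\varepsilon-\lambda)]=0$. On the event $|\varepsilon|\le1/4$ we have the identity
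$$d(1-\varepsilon-\lambda)=\frac{\lambda d^2+d(\kappa-\varepsilon^2)}{1+\varepsilon}.$$
Using (16) on the complementary event, we obtain
$$E[\lambda d^2]\le CE\big[|d|(\kappa+\varepsilon^2)\big]+C\gamma^2.$$
Insert the factor $\sqrt{\lambda a}+\kappa\ge1$ into the expectation on the right. By Hölder's inequality and Lemmas 4 and 5,
$$E[\lambda d^2]\le C\gamma\sqrt{E[\lambda d^2]}+C\gamma^2.$$
The left side is finite, so the first claim follows.

By (10), (11) and (8),
$$\sigma^2-(\gamma-\gamma_1)=E[(\lambda+a-2)\varepsilon]=E[\lambda(a-1)^2\varepsilon]+E[\kappa(a-2)\varepsilon].$$
The last term is $O(\gamma^{3/2})$ by Lemmas 4 and 5. The preceding term is at most $2E[\lambda d^2|\varepsilon|]+2E[\lambda|\varepsilon|^3]$ in absolute value. This is $O(\gamma^{3/2})$ by the first claim, (16) and Lemma 4. ∎

### Proof of Theorem 3

By (4), (10) and independence of the classes,
$$DIS_{NB}-DIS(\Gamma_{lin})=\int p^2(1-p)^2E\big[2(a-b)(\varepsilon-\bar\varepsilon)-z(\varepsilon-\bar\varepsilon)^2\big]\nu\,dx=\big(2\sigma^2-E[(a-1)\varepsilon^2]\big)\Delta.$$
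We have
$$|E[(a-1)\varepsilon^2]|\le\|\sqrt a-1\|_2\,\|(\sqrt a+1)\varepsilon^2\|_2\le C\gamma^{3/2}.$$
By Lemma 6, the gain of $\Gamma_{lin}$ is therefore $\big(2(\gamma-\gamma_1)+O(\gamma^{3/2})\big)\Delta$.

It remains to compare $\Gamma_{lin}$ with the optimum. With $\bar d=b-1-\bar\varepsilon$, equation (4) gives
$$DIS(\Gamma_{lin})-DIS_{\mathcal F}=\int p(1-p)\,E[Y]\,\nu\,dx,$$
where
$$Y=\frac{p(1-p)}{z}\big(a-b-z(\varepsilon-\bar\varepsilon)\big)^2=\frac{p(1-p)}{z}\big(d-\bar d-(z-1)(\varepsilon-\bar\varepsilon)\big)^2.$$
We show that $EY\le C\gamma^2$ uniformly in $p$.

Call the first class *regular* if $|\varepsilon|\le1/4$, $\kappa\le1/2$ and $|a-1|\le1/2$. Define regularity of the second class in the same way. If both are regular, then $z\ge1/2$ and $\lambda,\bar\lambda\ge1/3$. Also $|z-1|\le|d|+|\bar d|+|\varepsilon|+|\bar\varepsilon|$. Hence
$$Y\le C\big(\lambda d^2+\bar\lambda\bar d^2+\varepsilon^4+\bar\varepsilon^4\big),$$
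and the right side has mean $O(\gamma^2)$.

In all cases, (6) gives $Y\le C(1+a)(1+\varepsilon^2)(1+b)(1+\bar\varepsilon^2)$. By independence and symmetry, it suffices to prove
$$E\big[(1+a)(1+\varepsilon^2);\ \text{the first class is not regular}\big]\le C\gamma^2.$$
There are three cases.

1. If $|\varepsilon|>1/4$, use (16).
2. If $|\varepsilon|\le1/4$ and $\kappa>1/2$, the contribution is at most $CE[(1+a)\kappa^2]\le C\gamma^2$.
3. In the remaining case $|a-1|>1/2$, $|d|\ge|a-1|/2$ and $\lambda\ge1/(2a)$. Then $\lambda d^2\ge(a-1)^2/(8a)\ge c(1+a)$, and Lemma 6 applies.

Thus $0\le DIS(\Gamma_{lin})-DIS_{\mathcal F}\le C\gamma^2B$. Together with the gain of $\Gamma_{lin}$ and the bound $\Delta\le B/4$, this proves the theorem. ∎

## VIII. The case of more than two classes

Let there be $L$ classes with independent uniform tables and Naive Bayes probabilities $p_1,\dots,p_L$. Let $\nu$ be the corresponding mixture of product densities. Define the distance as the sum of the $L$ mean square errors. Lemma 2 applies to each class without change.

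Let $a_\ell$ now denote the conditional mean of the table of class $\ell$ at the point $x$. For class $\ell$, formulas (5) and (6) hold with
$$p=p_\ell,\qquad a=a_\ell,\qquad b=\sum_{j\ne\ell}\frac{p_ja_j}{1-p_\ell}.$$
The function $(\sqrt t-1)^2$ is convex. Applying Jensen's inequality to $b$ and summing over $\ell$, we bound the total gain from $q$ requests per class by
$$4\sum_\ell\int p_\ell(1-p_\ell)\,E(\sqrt{a_\ell}-1)^2\,\nu\,dx\le12\,\frac{m_1+q}{n}.$$
Theorem 1 therefore extends with a constant independent of $L$.

## IX. Conclusions

Under the prior of [1], Naive Bayes stays nearly optimal against any procedure that uses $o(N^K)$ samples or exact expectations, as $N^K\to\infty$. For fixed $N$ and a Brier score bounded away from zero, marginals first give a fixed gain at order $(1-1/N)K-O(\sqrt K)$. In the range of Theorem 3, each known interaction parameter, measured in both classes, is worth $2\Delta/N^K$ to leading order. Inside the critical window we have proved only the bounds (2) and (3), and we have not identified the limit.

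These statements concern the uniform prior, and they need not hold for data whose dependence is concentrated in low orders. They also show why Naive Bayes is hard to improve in this model. By (3), its distance from the true probability is at least $\Delta/384$, so it is not close to the truth unless $B$ is small. Otherwise the missing information is substantial, but it is spread over so many interactions that measuring a small fraction of them recovers almost none of it.
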